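# Estimating Value-at-Risk When the Delta-Gamma Approximation Is Not Exact

Claude

*Autonomous unpublished manuscript*

This paper constructs an unbiased importance sampling estimator for the loss probabilities of fully revalued option portfolios. Risk factors are normal, and each instrument depends on one linear combination of them and has a bounded, slowly varying gamma. In exact arithmetic, a replication takes polynomial work. For short positions near the money, a probability $p$ is estimated with $p^{-\alpha}$ replications, whatever the number of factors, their covariance matrix and the position sizes. Let $\Delta t/T$ be the ratio of holding period to maturity. For small $p$, and up to a logarithmic factor, $\alpha$ is of order at most $(\Delta t/T)^{1/3}$, and of order $(\Delta t/T)^{1/2}$ for at-the-money options in the normal model. Under the gap exponential time hypothesis, no algorithm improves the first order over our class of instruments, or the second for at-the-money straddles. For portfolios with long and short positions, the variance bound holds with a shift in the loss threshold. Without the shift, standard simulation has the best possible worst-case exponent under the strong exponential time hypothesis.

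(*Value-at-Risk*; *Monte Carlo*; *Importance Sampling*; *Delta-Gamma Approximation*; *Rare Event*; *Computational Complexity*)

## 1. Introduction

Let $L$ be the loss on a portfolio over a holding period $\Delta t$. Its value-at-risk (VAR) at level $p$ is the threshold $x_p$ at which

$$P\{L>x_p\}=p. \tag{1}$$

Standard simulation needs on the order of $1/p$ portfolio evaluations to resolve this probability. Glasserman, Heidelberger and Shahabuddin (2000), hereafter GHS, reduce the cost by exponentially twisting a quadratic ("delta-gamma") approximation to $L$. They prove asymptotic optimality, meaning a second moment of $p^{2-o(1)}$, under the assumption that the approximation is exact.

Under that assumption the loss distribution can also be computed without simulation. Simulation is needed because the approximation is wrong, and it is most wrong in the tail, where option values grow linearly. GHS observe that a quadratic upper bound on $L$ would give a variance bound, and otherwise study this case by experiment. They also treat large thresholds and large numbers of risk factors as separate limits. We ask what can be guaranteed for the true loss, with both limits allowed at once and with the work of finding the change of measure included.

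We consider normal risk factors and instruments that each depend on one underlying, which may be a spread or a linear index. The governing parameter $\rho$ bounds the change in an instrument's gamma, relative to its peak, over a move of one standard deviation. For options of maturity $T$, it is of order $(\Delta t/T)^{1/2}$. Table 1 summarizes the results.

**Table 1** Best exponent $\alpha$ in a running time of $p^{-\alpha}$ times a polynomial in the portfolio size

| Portfolio | Attained | Necessary |
|---|---|---|
| Short at-the-money options, normal model | $O(\rho\log(1/\rho))$ | $\Omega(\rho/\sqrt{\log(1/\rho)})$ |
| Short, general instruments near the money | $O(\rho^{2/3}\log(1/\rho))$ | $\Omega((\rho/\log(1/\rho))^{2/3})$ |
| Long and short, general instruments | $1$ | $1$ |

*Note.* The classes are defined in §2.1, and $\rho$ is small. The upper bounds treat standard numerical tasks as exact (§5). The first two lower bounds assume the gap exponential time hypothesis, and the third assumes the strong exponential time hypothesis (§4).

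Thus the exponent for short portfolios tends to zero with $\Delta t/T$, uniformly in the dimension and the covariance matrix. This includes delta-hedged portfolios, and loss regions with exponentially many locally most likely scenarios. Purely long portfolios are a different and easier case: their loss regions are convex, so algorithms for log-concave integration apply (Lovász and Vempala 2006).

Earlier guarantees are of other kinds. Mixtures over dominating points (Sadowsky and Bucklew 1990) require those points to be found, which Bai et al. (2020) do by integer programming. The black-box method of Deo and Murthy (2021) is efficient for a fixed loss function as $p\to0$. Li et al. (2026) obtain bounded relative error in fixed dimension, and Wang et al. (2026) give explicit error bounds in high dimension. Both build their samplers around a single most likely scenario. Barvinok (2026) computes Gaussian exponential moments of sums of functions of few coordinates, under limits on their dependence and Lipschitz constants. Vence-Nogueira (2026) determines the dimension-free number of evaluations needed to sample a Lipschitz tilt of a Gaussian. We know of no earlier running-time bound for nonquadratic short portfolios whose exponent vanishes with $\Delta t/T$ for all covariance matrices and thresholds.

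Several ingredients come from elsewhere. The twist and the use of a quadratic upper bound are from GHS. Conditioning on a noisy observation of the state is the device of stochastic localization (Eldan 2020, El Alaoui and Montanari 2022). Koehler et al. (2022) treat a few large eigendirections separately in Ising models. Jain et al. (2019) prove a tradeoff between time and accuracy for Ising free energies that is tight under the same gap hypothesis. Defensive mixtures are due to Hesterberg (1995).

The model and the variance bounds are in §2, and §3 converts the bounds into estimation procedures. Lower bounds are given in §4 and the complete algorithm in §5. Section 6 concludes, and the Appendix contains the proofs.

## 2. Importance Sampling for Nonquadratic Portfolios

### 2.1. The Portfolios

After a linear change of variables, the changes in the risk factors form a vector $Z\sim N(0,I_m)$. The loss is

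$$L(Z)=\sum_{j=1}^n c_j(a_j'Z),\qquad |a_j|=1. \tag{2}$$

The $a_j$ are arbitrary, so the underlyings may have any correlation matrix. We assume that each $c_j$ is three times continuously differentiable and that, for known $w_j>0$, $0<\rho\le1$ and $0\le s\le1$,

$$|c_j''(u)|\le w_j,\qquad |c_j'''(u)|\le \rho w_j\min\{1,\ s+\rho|u|\}\quad\text{for all }u. \tag{3}$$

With $s=1$, this says only that gamma is bounded and changes at a bounded rate. A smaller $s$ records that gamma is nearly flat at the current price. Deltas and position sizes are unrestricted.

We call the portfolio *short, with constant* $\kappa\geq 1$, if in addition

$$c_j''\ge0\quad\text{and}\quad c_j''(0)\ge w_j/\kappa\quad\text{for all }j. \tag{4}$$

The second condition is what we mean by "near the money."

For example, a short call, put or straddle in the normal (Bachelier) model has

$$c_j''(u)=w_j e^{-(\rho u-b_j)^2/2},\qquad \rho=\sqrt{\Delta t/(T-\Delta t)}. \tag{5}$$

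Here $b_j$ is the distance from spot to strike, in standard deviations of the price move after the holding period. If $|b_j|\le b$ and $\Delta t\le T/2$, then (3) and (4) hold with $s=\min\{1,b\}$ and $\kappa=e^{b^2/2}$. When maturities differ, $T$ is the shortest one. Digital options in this model satisfy (3) with $s=1$, but not (4).

### 2.2. Twisting at a Random Scenario

No single quadratic describes $L$ throughout its tail. We therefore draw a small fraction $\beta$ of the normal noise first, from its original distribution. This pilot draw locates the relevant part of each underlying to within about $\beta^{-1/2}$. We form a quadratic approximation around the location it indicates and twist the remaining noise.

Leaving the pilot untwisted costs a factor $p^{-O(\beta)}$ in any dimension. The gammas are then known to relative accuracy about $s\rho\beta^{-1/2}+\rho^2\beta^{-1}$. Balancing these two effects suggests the following parameters. For a target level $p\le1/e$, set

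$$\ell=\log(1/p),\qquad \beta=\max\{\rho,\ (s\rho)^{2/3},\ \ell^{-1/3}\},\qquad \eta=\beta\log(2/\beta). \tag{6}$$

Two further steps are needed. A convex penalty keeps the twist from exploiting the quadratic where it is inaccurate. In addition, the $O(\beta\ell)$ directions of greatest curvature are sampled with inflated variance, since the loss region may split into separate pieces along them.

The result is the estimator $W=W(x,p)$ defined in §5. We write $m_2(x,p)$ for its second moment.

### 2.3. Variance Bounds

Define the gross gamma matrix and the gross gamma exposure by

$$M=\sum_j w_ja_ja_j',\qquad S=\sqrt\ell\,\|M\|_F+\max_{|h|^2\le\ell}\sum_jw_j\min\{(a_j'h)^2,\rho^{-2}\}, \tag{7}$$

where $\|\cdot\|_F$ is the Frobenius norm. The exposure is at most $\sqrt\ell\|M\|_F+\ell\|M\|$ and does not involve the deltas. The algorithm does not need to compute it.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. For every portfolio satisfying* (2) *and* (3), *every $x$ and every $p\le1/e$, the estimator $W$ is nonnegative and unbiased for $P\{L>x\}$, and*

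$$m_2(x,p)\le p^{-C\eta}\,\max\big(p,\ P\{L>x-C\eta S\}\big)^2. \tag{8}$$

For short portfolios the shift in the threshold can be removed.

**THEOREM 2.** *If* (4) *also holds and $P\{L>x\}\le p\le 1/e$, then*

$$m_2(x,p)\le p^{\,2-C_\kappa\eta}, \tag{9}$$

*where $C_\kappa$ depends only on $\kappa$.*

In particular, $m_2(x_p,p)=p^{2-o(1)}$ along any sequence of short portfolios with bounded $\kappa$ for which $p\to0$ and $\rho\to0$. No relation among $p$, $\rho$, $m$ and $n$ is required. The threshold may be so large that the relevant scenarios lie far outside the range of the usual delta-gamma approximation.

## 3. From Variances to Quantiles

The estimator takes a level $p$ as input, but the loss probability need not be known in advance.

**COROLLARY 1.** *Assume* (2)–(4), *and let $\pi=P\{L>x\}\le1/e$ be unknown. For $\varepsilon,\delta\in(0,1)$, there is a procedure that, with probability at least $1-\delta$, estimates $\pi$ to relative error $\varepsilon$ using at most $\varepsilon^{-2}\log(2/\delta)\,\pi^{-C_\kappa\eta}$ replications. Here $\eta$ is evaluated at $p=\pi$.*

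The procedure works down through the levels $2^{-i}$. If it is stopped once $2^{-i}<p$, it compares $P\{L>x\}$ with a given $p$, at the cost stated with $p$ in place of $\pi$. This is the comparison needed to locate the VAR by bisection.

For general portfolios the comparison can be made up to a small fraction of the gross exposure.

**COROLLARY 2.** *Assume only* (2) *and* (3), *and let $p\le 1/e$. With $\log(2/\delta)\,p^{-C\sqrt\eta}$ replications and error probability at most $\delta$, one can distinguish $P\{L>x\}\ge p$ from $P\{L>x-C\sqrt\eta\,S\}\le p/8$.*

## 4. Limits on Any Algorithm

The *comparison problem* is to decide, given $L$, $x$ and $p$, whether $P\{L>x\}\ge p$ or $P\{L>x\}\le p/2$. We say that an algorithm has *exponent* $\alpha$ on a class of portfolios if it solves this problem with error probability at most $1/3$, in time $p^{-\alpha}$ times a polynomial in the input size. It need not be a simulation method.

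We use two standard conjectures, both in their randomized forms. The gap exponential time hypothesis, or Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017), concerns 3-SAT formulas with $m$ variables and $O(m)$ clauses. It asserts that time $2^{\Omega(m)}$ is needed to distinguish satisfiable formulas from those in which some fixed fraction of the clauses must fail. The strong exponential time hypothesis, or SETH (Impagliazzo and Paturi 2001), asserts that for each $\alpha<1$ there is a $q$ for which $q$-SAT cannot be solved in time $O(2^{\alpha m})$.

**THEOREM 3.** *Assume Gap-ETH. There are constants $c,\rho_0>0$ such that the following hold for each $\rho\le\rho_0$.*

(a) *No algorithm has exponent $c\rho/\sqrt{\log(1/\rho)}$ on portfolios of short at-the-money straddles, that is,* (5) *with all $b_j=0$.*

(b) *For $0<s\le1$, no algorithm has exponent $c\,[s\rho/\log(1/(s\rho))]^{2/3}$ on the portfolios satisfying* (2)–(4) *with $\kappa=4$.*

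Together with Corollary 1, this shows that under Gap-ETH the best exponent for the class (2)–(4), with any fixed $\kappa\ge4$, is

$$\rho+(s\rho)^{2/3}$$

up to factors polylogarithmic in $1/\rho$. In particular, for fixed small $\rho$, no sampler with polynomial work is asymptotically optimal uniformly over the class.

When long positions may offset short ones, the conclusion is quite different.

**THEOREM 4.** *Assume SETH, and fix any $\rho\in(0,1]$ and $s=1$. No algorithm has exponent $\alpha<1$ on the losses $L_1-L_2$ in which $L_1$ and $L_2$ satisfy* (2)–(4) *with $\kappa=2$.*

Hence, under SETH, the shift in Theorem 1 cannot be dropped in general.

## 5. The Complete Algorithm

If $\beta>1/20$, we take $W=I(L>x)$. Otherwise set

$$k=\lceil\beta\ell\rceil,\qquad U^2=50\beta^{-1}\log(1/\beta).$$

By adding unused risk factors, we may assume $m>3k$. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. For positive semidefinite $A$, put

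$$\mathcal S(A)=\sqrt\ell\,\|A\|_F+\beta^{-1}\sum_{i\le k}\lambda_i(A),\qquad S_0=\mathcal S(M).$$

The absolute constant $C_1\ge3$ below is fixed in Lemma 4.

**Importance Sampling Algorithm with a Pilot Scenario**

**1. Split the risk factors.**

- Let $\mathcal E_0$ be the span of the $k$ leading eigenvectors of $M$. Let $\mathcal W$ be the span of those remaining eigenvectors whose eigenvalues are at most $\beta^2S_0/\ell$.
- Let $\alpha_j$ be the projection of $a_j$ on $\mathcal W^\perp$. Averaging $L$ over $\mathcal W$ gives $\bar L(z)=\sum_j\bar c_j(\alpha_j'z)$, where $\bar c_j(u)=E\,c_j(u+\sqrt{1-|\alpha_j|^2}\,\zeta)$ and $\zeta\sim N(0,1)$.
- Represent
$$Z=Z_0+\sqrt\beta\,Y+\sqrt{1-\beta}\,X,\qquad Z_0\in\mathcal E_0,\quad Y,X\in\mathcal E_0^\perp.$$
Under the original distribution, $Z_0$, $Y$ and $X$ are independent standard normals.

**2. Draw the pilot.**

- Draw $Z_0\sim N(0,I/\beta)$ and $Y\sim N(0,I)$.
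- Set $\xi_j=\alpha_j'(Z_0+Y/\sqrt\beta)$. Define, as functions of $X$,
$$u_j=\alpha_j'Z-\xi_j,\qquad \Pi=\sum_jw_j(|u_j|-U)_+^2.$$

**3. Form the local approximation.**

- Given $Z_0$, let $Q_0$ be the least-squares quadratic fit to $L-\bar L$ in the standard normal variable $Z-Z_0$.
- Let $\tilde c_j$ be the $C^2$ function that equals $\bar c_j$ on $[\xi_j-2U,\xi_j+2U]$ and has constant second derivative on each side of this interval. Put $F=Q_0+\sum_j\tilde c_j(\alpha_j'Z)$.
- Let $H$ be the Hessian of $F$ in $X$ at the point where $Z=Z_0+Y/\sqrt\beta$. With $\hat\alpha_j$ the projection of $\alpha_j$ on $\mathcal E_0^\perp$, put
$$\Omega=\sum_j 2U\rho w_j\min\{1,\ s+\rho(|\xi_j|+3U)\}\,\hat\alpha_j\hat\alpha_j',\qquad D=C_1(\mathcal S(\Omega)+\beta S_0).$$
- Split $\mathcal E_0^\perp$ orthogonally as $\mathcal E_1\oplus\mathcal E_2$, where $\mathcal E_1$ has dimension $2k$ and contains the $k$ leading eigenvectors of both $H$ and $\Omega$. Write $X=(X_1,X_2)$ accordingly, and let $H_2$ be the $\mathcal E_2$ block of $H$.
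- Draw $X_1\sim N(0,I/\beta)$. Let $Q$ be the quadratic in $X_2$ that has Hessian $H_2$ and, for $X_2\sim N(0,I)$, has the same mean and mean gradient as $F$.

**4. Twist.**

- Put $y=x-3D$ and $\lambda_*=\max\{\lambda_k(H),D/\ell\}$. For $0\le\theta\le(1-\beta)/\lambda_*$, define $B(\theta)=(I-\theta H_2)^{-1}$ and
$$\psi(\theta)=\max_{\mu\in\mathcal E_2}\big\{\theta\,[Q(\mu)-2\Pi(\mu)]-\tfrac12|\mu|^2\big\}+\tfrac12\log\det B(\theta). \tag{10}$$
- Choose $\theta$ in this interval to maximize $\theta y-\psi(\theta)$, and call the maximum $J$. Let $\mu$ attain (10), and put $B=B(\theta)$.
- Draw $X_2\sim N(\mu,B)$.

**5. Form the estimate.**

- With probability $1/2$, use the draws described above. Otherwise carry out the same steps with every draw standard normal.
- Let $r$ be the density of the draws in Steps 2–4 relative to the original distribution, evaluated at the sampled point. It is given by (11) below.
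- By (12) below, $\Pi$ is a fixed function of a standard normal vector $G$. Draw independent copies of $G$ until $\Pi\le\beta S_0$, and let $K$ be the number drawn.
- Evaluate the true loss and return
$$W=K\;I(\Pi\le\beta S_0)\;I(L>x)\;\frac{2}{1+r},$$
where the indicators refer to the sampled point.

Since $H_2\preceq\lambda_*I$, we have $I-\theta H_2\succeq\beta I$. The maximization in (10) is therefore strongly concave, and $\psi$ is convex.

Step 4 is the GHS twist applied to the quadratic

$$Q^\sharp(v)=Q(v)-2\Pi(\mu)-2\nabla\Pi(\mu)'(v-\mu).$$

Indeed, $\theta Q^\sharp(v)-|v|^2/2$ has Hessian $-B^{-1}$ and is maximized at $\mu$, where it equals the maximum in (10). Hence

$$r=\beta^{3k/2}\exp\big\{\tfrac{1-\beta}{2}(|Z_0|^2+|X_1|^2)\big\}\,\exp\{\theta Q^\sharp(X_2)-\psi(\theta)\}. \tag{11}$$

Convexity of $\Pi$ gives $Q^\sharp\ge Q-2\Pi$. Finally,

$$u_j=-\sqrt{(1-\beta)/\beta}\;\alpha_j'G,\qquad G=\sqrt{1-\beta}\,Y-\sqrt\beta\,X, \tag{12}$$

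and under the original distribution $G$ is standard normal and independent of $Z$.

A replication requires eigenvalue decompositions, one- and two-dimensional normal integrals of the individual instruments, smooth convex optimization and one portfolio evaluation. We treat these standard tasks as solved exactly and do not analyze rounding error. In that sense the expected work per replication is polynomial in $n$, $m$ and $\ell$.

## 6. Summary

Delta-gamma twisting has a guarantee for true option losses when the approximation is formed at a random pilot scenario. For short portfolios near the money, the cost exponent is at most of order $\rho+(s\rho)^{2/3}$ up to a logarithm, for every covariance matrix. Under Gap-ETH this order cannot be improved, apart from logarithms.

The results concern exponents. The constants are not tuned, we report no experiments, and we do not claim an improvement over GHS at $p=0.01$. The instruments used in Theorem 3(b) satisfy (3) and (4) but are not plain options. For plain options struck a fixed number of standard deviations from the money, our bounds therefore leave the exponent between the orders $\rho$ and $\rho^{2/3}$. Barrier options, instruments with several underlyings and heavy-tailed risk factors are not covered.

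## Appendix A Proofs

Throughout, $P$ and $E$ refer to the original distribution. The constant $C$ is absolute and may change from line to line. In Lemmas 3–7 we assume $\beta\le1/20$. From (6),

$$\beta^3\ell\ge1,\qquad \beta\ell\le k\le2\beta\ell,\qquad \lambda_k(A)\le\mathcal S(A)/\ell.$$

The function $\mathcal S$ is monotone and subadditive on positive semidefinite matrices. We also use two standard facts.

- If $-A\preceq A_1\preceq A$, then $\|A_1\|_F\le\|A\|_F$ and $|v'A_1w|^2\le (v'Av)(w'Aw)$.
- Under a standard normal law, the least-squares quadratic fit is the projection on Hermite polynomials of degree at most two. It matches the mean, mean gradient and mean Hessian, and it commutes with averaging over a subspace.

**LEMMA 1.** *Let $(\zeta_1,\zeta_2)$ be standard normal. Suppose the gradient $\nabla_2g$ of $g$ in $\zeta_2$ is $b$-Lipschitz in $(\zeta_1,\zeta_2)$, and $E|\nabla_2g|^2\le a^2$. Then, for $q\ge2$,*

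$$P\{|g-E[g\mid\zeta_1]|>C(a\sqrt q+bq)\}\le e^{-q}.$$

**Proof.** The Maurey–Pisier inequality (Pisier 1986) gives $\|f-Ef\|_q\le C\sqrt q\,\|\,|\nabla f|\,\|_q$ for locally Lipschitz functions of a standard normal vector. Apply it to $g$ given $\zeta_1$, and then to $|\nabla_2g|$. This yields $\|g-E[g\mid\zeta_1]\|_q\le C\sqrt q(a+b\sqrt q)$. Markov's inequality completes the proof. □

**LEMMA 2.** *Let $\nu=N(b,\Sigma)$ have relative entropy $\mathrm{KL}(\nu)$ with respect to $N(0,I)$. Any event of $\nu$-probability at least $1/5$ has $N(0,I)$-probability at least*

$$\tfrac1{10}\exp\big\{-\mathrm{KL}(\nu)-4\big(b'\Sigma b+\tfrac12\|\Sigma-I\|_F^2\big)^{1/2}\big\}.$$

**Proof.** Under $\nu$, the log likelihood ratio has mean $\mathrm{KL}(\nu)$ and variance $b'\Sigma b+\frac12\|\Sigma-I\|_F^2$. It exceeds its mean by more than four standard deviations with probability at most $1/16$. Change measure on the rest of the event. □

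Let $\hat a_j$ be the projection of $a_j$ on $\mathcal E_0^\perp$, and let $\hat M=\sum_jw_j\hat a_j\hat a_j'$. Because $\mathcal E_0$ and $\mathcal W$ are spanned by eigenvectors of $M$,

$$\sum_jw_j\hat\alpha_j\hat\alpha_j'\preceq\hat M,\qquad \|\hat M\|\le S_0/\ell,\qquad \|\hat M\|_F\le S_0/\sqrt\ell. \tag{A1}$$

Define the three approximation errors

$$e_0=L-\bar L-Q_0,\qquad e_1=F-Q,\qquad R=\sum_j(\bar c_j-\tilde c_j)(\alpha_j'Z).$$

Then

$$L=F+R+e_0=Q+R+e_0+e_1. \tag{A2}$$

**LEMMA 3.** (a) $S_0\le8S$.

(b) *If $\zeta$ is a centered normal vector with covariance at most $5I/\beta$, then $E\sum_jw_j(|\alpha_j'\zeta|-U)_+^2\le\beta S_0/2$.*

(c) *We have $|R|\le\sum_jw_j(|u_j|-2U)_+^2\le\Pi$. Moreover $-3\hat M\preceq H\preceq3\hat M$, and the Hessian of $F$ in $X$ lies everywhere between $H-\Omega$ and $H+\Omega$.*

**Proof.** (a) Let $h$ be $\sqrt{\ell/k}$ times a sum of the $k$ leading unit eigenvectors of $M$ with independent random signs. Then $|h|^2=\ell$. The variable $V=a_j'h$ has variance $\sigma_j^2\le\ell/k\le\rho^{-2}$, and $EV^4\le3\sigma_j^4$. Since $\min\{v,b\}\ge v-v^2/(4b)$,

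$$E\min\{V^2,\rho^{-2}\}\ge\tfrac13E\min\{V^2,3\sigma_j^2\}\ge\sigma_j^2/4.$$

Also $\sum_jw_j\sigma_j^2=(\ell/k)\sum_{i\le k}\lambda_i(M)$ and $\ell/k\ge1/(2\beta)$. This proves (a).

(b) Outside $\mathcal E_0$ and $\mathcal W$, the eigenvalues of $M$ exceed $\beta^2S_0/\ell$. Hence

$$\sum_jw_j|\alpha_j|^2\le\beta S_0+\frac{\|M\|_F^2}{\beta^2S_0/\ell}\le\frac{2S_0}{\beta^2}.$$

If $V\sim N(0,\sigma^2)$, then $E(|V|-U)_+^2\le\sigma^2e^{-U^2/(2\sigma^2)}$. Here $\sigma^2\le5|\alpha_j|^2/\beta$, so the exponential is at most $\beta^5$. The sum is therefore at most $10\beta^2S_0\le\beta S_0/2$.

(c) The difference $\bar c_j-\tilde c_j$ vanishes on the interval in Step 3, and its second derivative is bounded by $2w_j$. This gives the bound on $R$.

The Hessian of $Q_0$ is a mean Hessian of $L-\bar L$, so it lies between $\pm2\hat M$. With (A1), this gives the bound on $H$.

Finally, (3) implies $|\bar c_j'''(u)|\le\rho w_j\min\{1,s+\rho(|u|+1)\}$. Since $U\ge1$, the difference $|\tilde c_j''-\bar c_j''(\xi_j)|$ is everywhere at most the $j$th coefficient in $\Omega$. □

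**LEMMA 4.** *If $C_1$ is large enough then, for all values of the conditioning variables,*

$$P\{|e_0|>C_1\beta S_0\mid Z_0\}\le e^{-300\ell},\qquad P\{|e_1|>D\mid Z_0,Y,X_1\}\le e^{-300\ell}.$$

**Proof.** Fix $Z_0$, and let $g$ be $L$ minus its least-squares quadratic fit. Then $e_0$ is $g$ minus its average over $\mathcal W$. The Hessian of $g$ is

$$\nabla^2g=\sum_j(c_j''-Ec_j'')\,\hat a_j\hat a_j',$$

which lies between $\pm2\hat M$. The gradient of $g$ along $\mathcal W$ therefore has Lipschitz constant at most

$$2(\beta^2S_0/\ell)^{1/2}(S_0/\ell)^{1/2}=2\beta S_0/\ell.$$

We have $E\nabla g=0$. The Gaussian Poincaré inequality, applied to $\nabla g$ and then to each $c_j''$, gives

$$E|\nabla g|^2\le E\|\nabla^2g\|_F^2=\sum_{i,j}\mathrm{Cov}(c_i'',c_j'')(\hat a_i'\hat a_j)^2\le\rho^2\|\hat M\|_F^2. \tag{A3}$$

Lemma 1 with $q=300\ell$, together with (A1) and $\rho\le\beta$, proves the first bound.

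As a function of $X_2$, the error $e_1$ has mean zero and mean gradient zero. Its Hessian lies between plus and minus the $\mathcal E_2$ block of $\Omega$. Lemma 1 thus applies with $a=\|\Omega\|_F$ and $b=\lambda_k(\Omega)\le\mathcal S(\Omega)/\ell$, and gives the second bound. □

**LEMMA 5.** *Outside an event of probability $e^{-2\ell}$, the condition $\Pi\le\beta S_0$ implies $D\le C\eta S$.*

**Proof.** By Lemma 3(b), the set of $z$ with $\sum_jw_j(|\alpha_j'z|-U)_+^2\le\beta S_0$ has probability at least $1/2$. By Gaussian isoperimetry (Borell 1975), outside an event of probability $e^{-2\ell}$ we can write $Z=z+h$, with $z$ in this set and $|h|\le2\sqrt\ell$.

Put $v_j=(|\xi_j|-2U)_+$. Then

$$v_j\le(|u_j|-U)_++(|\alpha_j'z|-U)_++|\alpha_j'h|.$$

The last term is $|a_j'\tilde h|$, where $\tilde h$ is the projection of $h$ on $\mathcal W^\perp$. If $\Pi\le\beta S_0$, it follows from (7) and Lemma 3(a) that

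$$\sum_jw_j\min\{v_j^2,\rho^{-2}\}\le3(2\beta S_0+4S)\le CS.$$

The $j$th coefficient in $\Omega$ is at most

$$2U\rho w_j\big(s+5\rho U+\rho\min\{v_j,\rho^{-1}\}\big)\le w_j\big(2Us\rho+11\rho^2U^2\big)+\rho^2w_j\min\{v_j^2,\rho^{-2}\}.$$

By (6), $2Us\rho+11\rho^2U^2\le C\eta$. Thus $\Omega\preceq C\eta\hat M+A$, where $0\preceq A\preceq\hat M$ and $\operatorname{tr}A\le C\rho^2S$. Since $\|A\|_F^2\le\|A\|\operatorname{tr}A$,

$$\mathcal S(A)\le C\rho S+C\rho^2S/\beta\le C\beta S.$$

Hence $\mathcal S(\Omega)\le C\eta S$, and the lemma follows. □

The next lemma is the main step. It shows that the upper bound $e^{-J}$ supplied by the twist is nearly attained by the probability of a slightly smaller true loss.

**LEMMA 6.** *Fix $Z_0$ and $Y$. Let $v$ be a value of $X_1$ with $|v|^2\le8\ell$, and suppose that the corresponding $J$ is at most $\ell$. Then*

$$P\{F+R\ge x-CD\mid Z_0,Y\}\ge\exp\{-\tfrac12|v|^2-J-C\beta\ell\}.$$

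**Proof.** Let $Q,\theta,\mu,B$ be computed at $X_1=v$. Differentiating (10) gives

$$\psi'(\theta)=Q(\mu)-2\Pi(\mu)+\tfrac12\operatorname{tr}(H_2B).$$

This is the mean of $Q^\sharp$ under $N(\mu,B)$, so $\mathrm{KL}(N(\mu,B))=\theta\psi'(\theta)-\psi(\theta)$.

Put $d=(y-\psi'(\theta))_+$. By the choice of $\theta$, if $\psi'(\theta)>y$ then $\theta=0$, and if $d>0$ then $\theta=(1-\beta)/\lambda_*$. Therefore

$$J=\mathrm{KL}(N(\mu,B))+\theta d,\qquad d/\lambda_*=\theta d/(1-\beta)\le2\ell. \tag{A4}$$

*A comparison distribution.* We make up the shortfall $d$ by adding variance along the leading eigenvectors of $H$. Put $\sigma^2=2d/(k\lambda_*)$ if $\lambda_*=\lambda_k(H)$, and $\sigma^2=0$ otherwise. Then $\sigma^2\le4/\beta$.

Let $\zeta\in\mathcal E_1$ be centered normal, with variance $1+\sigma^2$ along the $k$ leading eigenvectors of $H$ and variance one in the orthogonal directions. Let $\chi\sim N(0,B)$ be independent of $\zeta$. Let $\nu=N(b,\Sigma)$ be the law of $X=(v+\zeta,\ \mu+\chi)$. Then $\Sigma\preceq5I/\beta$, and by (A4),

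$$\mathrm{KL}(\nu)\le\tfrac12|v|^2+\frac{J}{1-\beta}\le\tfrac12|v|^2+J+2\beta\ell\le6\ell. \tag{A5}$$

For $c>0$ we have $(c-1)^2\le2\max\{c,1\}(c-1-\log c)$. Apply this to the eigenvalues of $\Sigma$, and use $|b|^2\le2\,\mathrm{KL}(\nu)$. The result is

$$b'\Sigma b+\|\Sigma-I\|_F^2\le C\ell/\beta\le C(\beta\ell)^2. \tag{A6}$$

Consequently, by (A1) and Lemma 3(c),

$$\|H\Sigma\|_F\le\|H\|_F+\|H\|\,\|\Sigma-I\|_F\le C\beta S_0\le CD. \tag{A7}$$

*The loss under $\nu$.* Expand $F$ in $\zeta$ around $(v,\mu+\chi)$, using Lemma 3(c), and then write $F=Q+e_1$ at that point. Bound $R$ using

$$(|u+u_*|-2U)_+^2\le2(|u|-U)_+^2+2(|u_*|-U)_+^2.$$

This gives

$$F+R\ge\psi'(\theta)+\chi'\nabla Q(\mu)+\zeta'\nabla F(v,\mu+\chi)+T_1+T_2-T_3+T_4-T_5,$$

where

$$T_1=\tfrac12\big(\chi'H_2\chi-\operatorname{tr}(H_2B)\big),\qquad T_2=\tfrac12\zeta'H\zeta,\qquad T_3=\tfrac12\zeta'\Omega\zeta,$$

$$T_4=e_1(v,\mu+\chi),\qquad T_5=2\sum_jw_j(|\alpha_j'(\zeta+\chi)|-U)_+^2.$$

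By symmetry, first of $\chi$ and then of $\zeta$ given $\chi$, both linear terms are nonnegative with probability at least $1/4$. Each of the following five bounds holds with probability at least $0.99$.

1. $T_1\ge-CD$. This follows from (A7) and Chebyshev's inequality.

2. $T_2\ge d-CD$. The mean of $T_2$ is at least $\frac12\sigma^2k\lambda_k(H)-k\|H\|$, and $k\|H\|\le CD$. If $\lambda_*=\lambda_k(H)$, the first term equals $d$. Otherwise it is zero, and $d\le2\ell\lambda_*=2D$. The standard deviation of $T_2$ is at most $CD$ by (A7).

3. $T_3\le CD$. Its mean is at most $(5/\beta)\sum_{i\le k}\lambda_i(\Omega)\le5\mathcal S(\Omega)$, so Markov's inequality applies.

4. $T_4\ge-D$. An event of standard normal probability at most $e^{-300\ell}$ has $N(\mu,B)$-probability at most $(\mathrm{KL}(N(\mu,B))+\log2)/(300\ell)$, by the entropy inequality. This is below $0.01$ by (A4). Now use Lemma 4.

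5. $T_5\le CD$. This follows from Lemma 3(b) and Markov's inequality.

Since $\psi'(\theta)+d\ge y=x-3D$, the event $\{F+R\ge x-CD\}$ has $\nu$-probability at least $1/5$. Lemma 2, with (A5) and (A6), completes the proof. □

**LEMMA 7.** *If $|z_0|^2\le8\ell$, then for every threshold $x_1$,*

$$e^{-|z_0|^2/2}\,P\{L>x_1\mid Z_0=z_0,Y\}\le e^{C\beta\ell}\,P\{L>x_1-2\beta S_0\mid Y\}.$$

**Proof.** Fix $Y$ and $X$ such that $L>x_1$ at $Z_0=z_0$. Add a standard normal $\zeta\in\mathcal E_0$ to $z_0$. The loss changes by at least $\zeta'\nabla L-\frac12\zeta'M\zeta$, and $E\,\zeta'M\zeta\le\beta S_0$. The new loss therefore exceeds $x_1-2\beta S_0$ with probability at least $1/2-1/4$. Apply Lemma 2 to $N(z_0,I)$, and then integrate over $X$. □

**Proof of Theorem 1.** If $\beta>1/20$, then (8) holds as soon as $C\eta\ge1$. Assume therefore that $\beta\le1/20$.

By (12) and Lemma 3(b), the event $\{\Pi\le\beta S_0\}$ is independent of $Z$ and has probability $q_0\ge1/2$. Thus $EK=1/q_0$ and $EK^2\le6$. The factor $2/(1+r)$ is the likelihood ratio of the mixture in Step 5. It follows that $W$ is unbiased and that

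$$m_2(x,p)\le12\,E\big[I(L>x,\ \Pi\le\beta S_0)\min\{1,1/r\}\big]. \tag{A8}$$

Let $\mathcal G$ be the part of the event in (A8) on which

$$|Z_0|^2\le8\ell,\quad |X_1|^2\le8\ell,\quad |e_0|\le C_1\beta S_0,\quad |e_1|\le D,\quad D\le C\eta S.$$

A chi-square variable with at most $2k$ degrees of freedom exceeds $8\ell$ with probability at most $2^ke^{-2\ell}$. By this and Lemmas 4 and 5, the part outside $\mathcal G$ contributes at most $e^{C\beta\ell}p^2$ to (A8).

On $\mathcal G$, (A2) and Lemma 3(c) give

$$Q^\sharp\ge Q-2\Pi\ge x-2D-3\beta S_0\ge y.$$

So $\theta Q^\sharp-\psi(\theta)\ge J$, and (11) yields

$$1/r\le\exp\{C\eta\ell-\tfrac12|Z_0|^2-\tfrac12|X_1|^2-J\}.$$

If $J>\ell$, this is at most $e^{C\eta\ell}p$. Otherwise apply Lemma 6, the identity $F+R=L-e_0$, and Lemma 7. With $\mathcal A=\{L>x-C\eta S\}$, we obtain in both cases

$$1/r\le e^{C\eta\ell}\big(p+P(\mathcal A\mid Y)+P\{|e_0|>C_1\beta S_0\mid Z_0,Y\}\big)\quad\text{on }\mathcal G.$$

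Since $\mathcal G\subset\mathcal A$, the contribution of $\mathcal G$ to (A8) is at most

$$e^{C\eta\ell}\big(pP(\mathcal A)+E[P(\mathcal A\mid Y)^2]+p^2\big).$$

The vectors $Y$ and $Z-Z_0$ are standard normal with correlation $\sqrt\beta$, and both are independent of $Z_0$. Hypercontractivity (Nelson 1973) states that $\|E[f(Z-Z_0)\mid Y]\|_2\le\|f\|_{1+\beta}$. Taking $f=P(\mathcal A\mid Z-Z_0)$ gives

$$E[P(\mathcal A\mid Y)^2]\le P(\mathcal A)^{2/(1+\beta)}\le p^{-2\beta}\max(p,P(\mathcal A))^2.$$

This proves (8). □

**Proof of Theorem 2.** We always have $m_2\le12p$. By enlarging $C_\kappa$, we may therefore assume that $\beta$ is below any prescribed constant depending on $\kappa$. Then $\rho$ is small and $\ell$ is large.

Let $\bar x$ be a median of $L$, and put $z_p=\Phi^{-1}(1-p)$. Then $z_p^2=2\ell-O(\log\ell)$. Since $L$ is convex, Ehrhard's (1983) inequality says that

$$\Lambda(v)=\Phi^{-1}(P\{L\le v\})$$

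is concave. We have $\Lambda(\bar x)\ge0$ and $\Lambda(x)\ge z_p$. We claim that

$$S\le C_\kappa(x-\bar x). \tag{A9}$$

*The second term of $S$.* Let $|h|^2\le\ell$. By the Neyman–Pearson lemma,

$$P\{L(Z\pm h)>x\}\le1-\Phi(z_p-\sqrt\ell)\le1/20.$$

With probability at least $0.4$, therefore,

$$\tfrac12[L(Z+h)+L(Z-h)]-L(Z)\le x-\bar x. \tag{A10}$$

Put $b=1/(4\kappa\rho)$. By (3) and (4), $c_j''\ge w_j/(2\kappa)$ on $[-2b,2b]$. Every instrument contributes a nonnegative amount to the left side of (A10). If $|a_j'Z|\le b$, instrument $j$ contributes at least

$$g_j=\frac{w_j}{4\kappa}\min\{(a_j'h)^2,b^2\}.$$

Since $b$ is large, Markov's inequality shows that the left side of (A10) is at least $\frac12\sum_jg_j$ with probability at least $0.9$. The two events intersect, so

$$\sum_jw_j\min\{(a_j'h)^2,\rho^{-2}\}\le128\kappa^3(x-\bar x).$$

*The first term of $S$.* Write $L=q+g$, where $q$ is the unconditional least-squares quadratic fit. As in (A3), $Eg^2\le E|\nabla g|^2\le\rho^2\|M\|_F^2$. The Hessian of $q$ is at least $M/(2\kappa)$, so $q$ has standard deviation $\sigma_q\ge\|M\|_F/(3\kappa)$.

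For any quadratic $q$ in normal variables, $P\{|q-v|\le\varepsilon\sigma_q\}\le C\sqrt\varepsilon$ for all $v$ (Carbery and Wright 2001). Take $b_1=c\|M\|_F/\kappa$, with $c$ a small absolute constant. Since $\rho$ is small,

$$P\{|L-\bar x|\le b_1\}\le P\{|q-\bar x|\le2b_1\}+P\{|g|>b_1\}\le1/8.$$

Thus $\Lambda(\bar x+b_1)\le\Phi^{-1}(5/8)<1/3$, and in particular $x>\bar x+b_1$. Concavity gives $\Lambda(\bar x+b_1)\ge b_1z_p/(x-\bar x)$. Hence $x-\bar x\ge3b_1z_p$, which completes the proof of (A9).

By (A9) and concavity, $\Lambda(x-C\eta S)\ge(1-C_\kappa\eta)z_p$. Since $\log\ell\le\eta\ell$, this implies

$$P\{L>x-C\eta S\}\le p^{1-C_\kappa\eta}$$

after $C_\kappa$ is enlarged. Now apply Theorem 1. □

**Proof of Corollary 1.** Stage $i=0,1,\dots$ begins with the hypothesis $\pi\le2^{-i}$. Estimate $\pi$ to within $\varepsilon2^{-i}/8$, with failure probability at most $\delta/(2(i+1)^2)$, by a median of sample means. Use standard simulation for $i\le1$, and $W(x,2^{-i})$ for $i\geq2$.

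If the estimate is at least $\frac38\,2^{-i}$, stop. Then $\pi\ge2^{-i}/4$, so the relative error is at most $\varepsilon$. Otherwise $\pi\le2^{-i-1}$, and the next stage may begin.

Theorem 2 bounds the cost of each stage. The quantity $\eta\ell$ increases with $\ell$ and is at least a constant times $\ell^{2/3}$. The number of stages and the logarithmic factors are therefore absorbed into $\pi^{-C_\kappa\eta}$. □

**Proof of Corollary 2.** Let $C$ be the constant of Theorem 1. Put $i_0=\lceil\eta^{-1/2}\rceil$ and $\pi_i=P\{L>x-iC\eta S\}$ for $0\le i\le i_0$.

If $\pi_0\ge p$, some $i<i_0$ has $\pi_{i+1}\le p^{-1/i_0}\pi_i$. At that threshold, Theorem 1 gives $m_2\le p^{-O(\sqrt\eta)}\pi_i^2$. A mean of $p^{-O(\sqrt\eta)}$ replications is then at least $p/2$ with probability at least $3/4$.

If $\pi_{i_0}\le p/8$, then by Markov's inequality each such mean reaches $p/2$ with probability at most $1/4$. Majority votes over $O(\log(2i_0/\delta))$ means at each threshold separate the two cases. □

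**Proof of Theorem 3.** Through the linear-size reductions of Papadimitriou and Yannakakis (1991), Gap-ETH gives constants $d\geq 1$ and $\gamma,c_0\in(0,1)$ with the following property. Given an integer $k_0$ and a graph with $m$ vertices and degrees at most $d$, no randomized algorithm decides in time $O(2^{c_0m})$ whether the maximum cut is at least $k_0$ ("yes") or at most $k_0-\gamma m$ ("no").

Suppose that $b\ge2$ and $0<\delta\le1$ satisfy

$$\delta b^2\ge\log(2eb^2)+2. \tag{A11}$$

Suppose also that from the graph we can build a convex loss on $\mathbb R^m$ and a threshold $x$ such that:

- in the "yes" case, $L(z)>x$ at some $z\in\{-b,b\}^m$;
- in the "no" case, $L(z)>x$ implies $|z|^2\ge(1+\delta)b^2m$.

Put $p=1-\Phi(b\sqrt m)$. In the "yes" case, convexity shows that $\{L>x\}$ contains a half-space through $z$, so $P\{L>x\}\ge p$. In the "no" case, the chi-square Chernoff bound and (A11) give

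$$P\{L>x\}\le(2eb^2)^{m/2}e^{-(1+\delta)b^2m/2}\le e^{-m}e^{-b^2m/2}=o(p).$$

For large $m$ we have $1/p\le e^{b^2m}$. An algorithm with exponent $c_0/(2b^2)$ would therefore contradict Gap-ETH. It remains to build the portfolios.

(a) The straddle $f$ is given by $f(0)=f'(0)=0$ and $f''(u)=e^{-\rho^2u^2/2}$. Assume $4\rho^2b^2\le1$. The function $h(v)=2f(\sqrt v)$ has

$$h'(v)=\int_0^1e^{-\rho^2vt^2/2}\,dt.$$

So $h$ is concave, and $h''\le-\rho^2/10$ on $[0,4b^2]$. The tangent to $h$ at $b^2$ thus exceeds $h(v)$ by at least $\rho^2(v-b^2)^2/20$ for $v\le4b^2$. By concavity, it exceeds $h(v)$ by at least $3\rho^2b^2(v-b^2)/20$ for $v\ge4b^2$. With $\lambda=h'(b^2)\in(0,1]$, it follows that for all $u$,

$$f(u)\le f(b)+\frac\lambda2(u^2-b^2)-\frac{\rho^2b^2}{40}(|u|-b)^2. \tag{A12}$$

Put $\varepsilon=\gamma\rho^2b^2/(100d^2)$ and $f_1=f(\sqrt2\,b)$, and note that $f_1\ge b^2/2$. Define

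$$L(z)=\sum_if(z_i)+\varepsilon V(z),\qquad V(z)=\sum_{\text{edges }ij}f\Big(\frac{z_i-z_j}{\sqrt2}\Big),$$

$$x=mf(b)+\varepsilon f_1(k_0-\gamma m/2).$$

For a sign vector $\sigma$ we have $V(b\sigma)=f_1\,\mathrm{cut}(\sigma)$. This settles the "yes" case.

For general $z$, write $z=b\sigma+v$, where $\sigma$ is the sign vector of $z$. Since $\nabla V(0)=0$ and $0\preceq\nabla^2V\preceq dI$,

$$V(z)\le V(b\sigma)+db\sqrt m\,|v|+\frac d2|v|^2\le f_1\,\mathrm{cut}(\sigma)+\frac{\gamma b^2m}8+\frac{5d^2}{2\gamma}|v|^2.$$

After multiplication by $\varepsilon$, the last term cancels against the last term of (A12), summed over $i$. In the "no" case, $L(z)>x$ therefore implies

$$\frac\lambda2(|z|^2-b^2m)>\varepsilon\gamma m\Big(\frac{f_1}2-\frac{b^2}8\Big)\ge\frac{\varepsilon\gamma b^2m}8.$$

We may take $\delta=\varepsilon\gamma/4$, so that $\delta b^2$ is a constant times $\rho^2b^4$. Choose $b^2=C\sqrt{\log(1/\rho)}/\rho$. For large $C$ and small $\rho$, both (A11) and $4\rho^2b^2\le1$ hold. This proves (a).

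(b) Put $\varepsilon=s\rho b/(6d)$, and assume $\varepsilon\le1/(10d)$. Let $n_e$ be the number of edges. Define

$$L(z)=\frac{|z|^2}2-\varepsilon b^2\sum_{\text{edges }ij}\sin\frac{\pi z_i}{2b}\,\sin\frac{\pi z_j}{2b},\qquad x=\frac{b^2m}2+\varepsilon b^2(2k_0-n_e-\gamma m).$$

To write $L$ in the form (2), give vertex $i$ the instrument $(1-\deg(i)/(2d))u^2/2$, with $w=1$. Give edge $ij$ the two instruments

$$\frac{u^2}{4d}\pm\frac{\varepsilon b^2}2\cos\frac{\pi u}{\sqrt2\,b},\qquad u=\frac{z_i\pm z_j}{\sqrt2},$$

with $w=1/d$. Their second derivatives lie in $[1/(4d),3/(4d)]$, and their third derivatives are bounded by $6\varepsilon/b=s\rho w$. So (3) and (4) hold with $\kappa=4$.

The function $-\sum_{\text{edges}}v_iv_j$ is multilinear on $[-1,1]^m$. It is therefore maximized at a sign vector, where it equals $2\,\mathrm{cut}-n_e$. Both required properties follow, with $\delta=2\varepsilon\gamma$.

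Now $\delta b^2$ is a constant times $s\rho b^3$. Choose $b=C[\log(1/(s\rho))/(s\rho)]^{1/3}$. For large $C$ and small $\rho$, both (A11) and $\varepsilon\le1/(10d)$ hold. This proves (b). □

**Proof of Theorem 4.** Take a $q$-SAT formula with $m\ge3$ variables and $n_c\le(2m)^q$ clauses, each on distinct variables. Let $\sigma$ be a Fejér mean of the square wave $\operatorname{sign}\sin(\pi u/(2m))$. It is odd and bounded by one. A degree polynomial in $m$ suffices to make

$$\sigma(u)\ge1-\frac1{2n_c}\qquad\text{for }\frac1{4m}\le u\le m.$$

Define

$$L(z)=-\sum_{\text{clauses}}\ \prod_{i\in\text{clause}}\frac{1\mp\sigma(z_i)}2,$$

with the minus sign for a positive literal. Then $-L(z)$ is the expected number of violated clauses under an independent random $\pm1$ assignment with means $\sigma(z_i)$.

If the formula is unsatisfiable, then $L\le-1$ everywhere. If it is satisfiable, then $L\ge-1/4$ on a box in the orthant of a satisfying assignment. This box has probability

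$$[\Phi(m)-\Phi(1/(4m))]^m\ge2^{-m-1}.$$

The comparison problem with $x=-1/2$ and $p=2^{-m-1}$ thus decides satisfiability.

For fixed $q$, expanding the products writes $L$ as a constant plus polynomially many sinusoids $g_j(a_j'z)$. For a sufficiently large $A$, both $Au^2+g_j(u)$ and $Au^2$ satisfy (3) and (4), with $w_j=3A$, $s=1$ and $\kappa=2$. So $L$ is a difference of two short portfolios. An exponent $\alpha<1$ would solve $q$-SAT in time $2^{\alpha m}$ times a polynomial, for every $q$, contradicting SETH. □
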